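# On the Consistency of Point Cloud Registration Via Generalized Method of Moments: A Counterexample and a Short Proof for Generic Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Wang, Yang and Chen register 4D radar point clouds by matching finitely many Gaussian moments. Their main theorem asserts that the estimated rigid transformation is consistent whenever the kernel centers are not coplanar. This statement is false, so it has no proof at its stated strength. We give a short, self-contained proof of a corrected statement. For every point distribution and almost every choice of seven or more centers, the estimator converges in probability to the true transformation up to the rigid symmetries of the distribution, provided the truth is feasible. The proof rests on one Fourier identity and the implicit function theorem. We also show that any seven or more distinct, non-coplanar centers give consistency for a dense set of distributions. Counterexamples explain why each change to the statement is made.

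## 1. Introduction

Point cloud registration recovers the rigid motion between two scans of a scene. Scans from 4D millimeter wave radars are sparse and noisy, which makes individual points hard to pair. Li et al. [1] therefore match the averages of Gaussian kernels placed at finitely many centers. Their Theorem 1 claims that this estimator is consistent as soon as the centers do not lie in a plane.

Their argument merges the two clouds through an auxiliary Bernoulli variable and invokes the consistency theory of the Generalized Method of Moments (GMM) [2]. That theory requires the moment equations to have a unique solution. To verify this for the kernel vector $\Phi$ and a rigid motion $g$, they pass from $\mathbb E\Phi(g\mathbf y)=\mathbb E\Phi(\mathbf y)$ to $\Phi(g\mathbf y)=\Phi(\mathbf y)$ almost surely. However, equal means do not imply equal random vectors, and the theorem itself fails.

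On the other hand, uniqueness from generic analytic measurements is well understood. Sontag [3, 4] showed that $d+1$ such measurements single out a given point of a $d$-dimensional identifiable family. Amir et al. [5] and Alberti et al. [6] extended this principle. In a related direction, Bhattacharjee et al. [7] proved that fourteen noiseless polynomial moments determine a camera pose for almost every model with at least twenty points. One could repair [1] by combining GMM theory with Sontag's theorem. That route, however, depends on a uniform law of large numbers and on the dimension theory of analytic sets.

We replace both by direct arguments of a few lines. The first adapts Parzen's Fourier bound for kernel density estimates [8]. The second obtains Sontag's count by applying, to all centers at once, the implicit function argument that Mityagin [9] uses for the zeros of one analytic function. We know of no earlier correction of [1]. The results fall into three parts.

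- **A short proof of a corrected theorem.** For every distribution and almost every choice of seven centers, the estimator is consistent up to symmetry when the truth is feasible. A fixed number of further centers may be chosen freely, even from the data (Theorem 1). Sections 3.1–3.3 contain the entire proof.
- **What the original hypothesis gives.** Seven or more distinct, non-coplanar centers give consistency almost surely after an arbitrarily small random perturbation of the distribution (Theorem 2).
- **The reasons for the corrections.** Symmetry can defeat every estimator (Section 2). If ties are broken from the loss alone, every fixed set of centers fails for some distribution without symmetry (Proposition 1). For a distribution without symmetry, almost every choice of six or fewer centers leaves a false solution in $\mathrm{SE}(3)$ (Proposition 2).

## 2. Problem formulation

We use the model of [1]. For $\theta=(\mathbf R,\mathbf t)\in\mathrm{SE}(3)$, write $T_\theta\mathbf x=\mathbf R\mathbf x+\mathbf t$. The true parameter $\theta_0$ is assumed throughout to lie in the compact feasible set
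$$\mathscr B(\eta)=\{(\mathbf R,\mathbf t)\in \mathrm{SE}(3):\|\mathbf t\|^2\le\eta\}.$$
Let $\mu$ be a Borel probability measure on $\mathbb R^3$, and let $\mathbf x,\mathbf y$ be random vectors with $T_{\theta_0}\mathbf x\sim\mu$ and $\mathbf y\sim\mu$. The source cloud $\mathbf x_1,\dots,\mathbf x_N$ and the target cloud $\mathbf y_1,\dots,\mathbf y_M$ are independent i.i.d. samples of $\mathbf x$ and $\mathbf y$.

Fix a symmetric positive definite matrix $\Sigma$ and put $\phi(\mathbf u)=e^{-\mathbf u^\top\Sigma^{-1}\mathbf u}$. The moment difference at a center $\mathbf c$ and its empirical version are
$$D(\theta,\mathbf c)=\mathbb E\phi(T_\theta\mathbf x-\mathbf c)-\mathbb E\phi(\mathbf y-\mathbf c),$$
$$\hat D(\theta,\mathbf c)=\frac1N\sum_{i=1}^N\phi(T_\theta\mathbf x_i-\mathbf c)-\frac1M\sum_{j=1}^M\phi(\mathbf y_j-\mathbf c).$$
Given centers $\mathbf c_1,\dots,\mathbf c_\kappa$, let $\phi_k=\phi(\cdot-\mathbf c_k)$ and $\Phi=(\phi_1,\dots,\phi_\kappa)^\top$, and define
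$$\mathcal L(\theta)=\sum_{k=1}^\kappa D(\theta,\mathbf c_k)^2,\qquad \mathcal L_{M,N}(\theta)=\sum_{k=1}^\kappa\hat D(\theta,\mathbf c_k)^2 .$$
The estimator $\hat\theta=\hat\theta_{M,N}$ is a measurable minimizer of $\mathcal L_{M,N}$ over $\mathscr B(\eta)$. All limits are taken as $M,N\to\infty$ with $\kappa$ fixed.

**Claim** ([1, Theorem 1]). *If the centers are not contained in a plane, then $\hat\theta\overset p\to\theta_0$.*

**Counterexample.** Let $\mu$ be uniform on the unit sphere, and take any centers. The data have the same law for every $\theta_0=(\mathbf R_0,\mathbf 0)$. No estimator can converge in probability to two different values under one law, so the Claim is false.

In general, the data can only determine the set
$$\mathcal S=\{\theta\in\mathrm{SE}(3):T_\theta\mathbf x\sim\mu\}.$$
Call $\mu$ *asymmetric* if the identity is the only element of $\mathrm{SE}(3)$ that preserves it. This is equivalent to $\mathcal S=\{\theta_0\}$. Distances between parameters are Euclidean in $(\mathbf R,\mathbf t)$.

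## 3. Consistency of GMM-based registration

We first bound the sampling error of the moments, then show that seven generic centers determine $\mathcal S$, and deduce consistency. The last subsection treats prescribed centers.

### 3.1. The generalized moments and their sampling error

Let $\gamma$ be the density of $\mathcal N(0,2\Sigma^{-1})$, so that $\phi(\mathbf u)=\int e^{\mathrm i\omega^\top\mathbf u}\gamma(\omega)\,\mathrm d\omega$. Replacing $\omega$ by $\mathbf R\omega$ separates the point from the parameters:
$$\phi(T_\theta\mathbf x-\mathbf c)=\int_{\mathbb R^3} e^{\mathrm i\omega^\top\mathbf x}\;e^{\mathrm i(\mathbf R\omega)^\top(\mathbf t-\mathbf c)}\,\gamma(\mathbf R\omega)\,\mathrm d\omega. \tag{1}$$
If $\lambda$ is the least eigenvalue of $\Sigma$, then $\gamma(\mathbf R\omega)\le\Gamma(\omega):=\gamma(0)e^{-\lambda\|\omega\|^2/4}$ for every rotation $\mathbf R$. Put $C=\int\Gamma=(\det\Sigma/\lambda^3)^{1/2}$.

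**Lemma 1.** *The error $\varepsilon=\sup_{\theta\in\mathrm{SE}(3),\,\mathbf c\in\mathbb R^3}|\hat D(\theta,\mathbf c)-D(\theta,\mathbf c)|$ satisfies*
$$\mathbb E\varepsilon\le C\,(N^{-1/2}+M^{-1/2}).$$

*Proof.* By (1), the source average differs from its expectation by at most
$$\int\Big|\frac1N\sum_{i=1}^Ne^{\mathrm i\omega^\top\mathbf x_i}-\mathbb Ee^{\mathrm i\omega^\top\mathbf x}\Big|\,\Gamma(\omega)\,\mathrm d\omega,$$
whatever $\theta$ and $\mathbf c$ are. The absolute value has second moment at most $1/N$, so the integral has mean at most $CN^{-1/2}$. The target average is handled in the same way, with the identity in place of $T_\theta$. ∎

### 3.2. Kernel center design

We use the elementary fact that a smooth map from a $d$-dimensional manifold into $\mathbb R^{d+1}$ has a Lebesgue null image.

**Lemma 2.** *For Lebesgue almost every $(\mathbf c_1,\dots,\mathbf c_7)\in\mathbb R^{21}$, every $\theta\in\mathrm{SE}(3)$ with $D(\theta,\mathbf c_1)=\dots=D(\theta,\mathbf c_7)=0$ belongs to $\mathcal S$.*

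*Proof.* Take expectations in (1). The Gaussian decay allows differentiation under the integral and also allows complex $\mathbf c$. Hence $D$ is smooth in $(\theta,\mathbf c)$ and analytic in $\mathbf c$. Moreover, $D(\theta,\cdot)$ is the Fourier transform of
$$\gamma(\omega)\big(\mathbb Ee^{\mathrm i\omega^\top T_\theta\mathbf x}-\mathbb Ee^{\mathrm i\omega^\top\mathbf y}\big).$$
Since $\gamma>0$, it vanishes identically only when $\theta\in\mathcal S$.

Suppose that some $\theta\notin\mathcal S$ solves the seven equations. Then $D(\theta,\cdot)$ vanishes at each $\mathbf c_k$ to a finite order $n_k\ge1$. So there are multi-indices $\alpha_k$ of order $n_k-1$ with
$$\partial_{\mathbf c}^{\alpha_k}D(\theta,\mathbf c_k)=0,\qquad\nabla_{\mathbf c}\,\partial_{\mathbf c}^{\alpha_k}D(\theta,\mathbf c_k)\ne0,\qquad k=1,\dots,7. \tag{2}$$

Now fix $(\alpha_1,\dots,\alpha_7)$ and consider all points $(\theta,\mathbf c_1,\dots,\mathbf c_7)$ that satisfy (2). The variable $\mathbf c_k$ occurs only in the $k$-th equation, and it does so with nonzero gradient. The seven equations therefore have independent differentials. By the implicit function theorem, these points form a manifold of dimension $6+21-7=20$, whose projection to $\mathbb R^{21}$ is null. There are only countably many choices of $(\alpha_1,\dots,\alpha_7)$. ∎

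The exceptional set depends only on $\mu$ and $\Sigma$, because $T_\theta\mathbf x$ has the law of $g\mathbf y$ for $g=T_\theta T_{\theta_0}^{-1}$.

### 3.3. Transformation estimation

**Theorem 1** (Corrected consistency theorem). *Let $\mu$ be any probability measure on $\mathbb R^3$, and let $\theta_0\in\mathscr B(\eta)$.*

*(i) For any fixed centers, $\operatorname{dist}(\hat\theta,\mathcal Z)\overset p\to0$, where $\mathcal Z=\{\theta\in\mathscr B(\eta):\mathcal L(\theta)=0\}$.*

*(ii) Let $\kappa\ge7$. For almost every fixed $(\mathbf c_1,\dots,\mathbf c_7)$ and any remaining centers, which may depend on the data, $\operatorname{dist}(\hat\theta,\mathcal S)\overset p\to0$. In particular, $\hat\theta\overset p\to\theta_0$ if $\mu$ is asymmetric.*

*Proof.* The triangle inequality in $\mathbb R^\kappa$, the minimality of $\hat\theta$, and $D(\theta_0,\cdot)=0$ give
$$\sqrt{\mathcal L(\hat\theta)}\le\sqrt{\mathcal L_{M,N}(\hat\theta)}+\sqrt\kappa\,\varepsilon\le\sqrt{\mathcal L_{M,N}(\theta_0)}+\sqrt\kappa\,\varepsilon\le2\sqrt\kappa\,\varepsilon .$$
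Fix $\delta>0$. Let $K$ be the compact set of feasible parameters at distance at least $\delta$ from $\mathcal Z$ in case (i), or from $\mathcal S$ in case (ii). In case (i), $\mathcal L$ is continuous and positive on $K$. In case (ii), Lemma 2 gives the same for the sum of its first seven terms. In both cases $\mathcal L\ge b^2$ on $K$ for a constant $b>0$. By Markov's inequality and Lemma 1,
$$\mathbb P(\hat\theta\in K)\le\mathbb P(2\sqrt\kappa\,\varepsilon\ge b)\le\frac{2C\sqrt\kappa}{b}\,\big(N^{-1/2}+M^{-1/2}\big)\to0.\qquad∎$$

For example, one may keep the $k$-means centers used in [1] and add seven centers drawn once, independently, from any density on $\mathbb R^3$. Part (ii) then applies with probability one.

### 3.4. Prescribed non-coplanar centers

The hypothesis of the Claim becomes useful when the scene, rather than the set of centers, is generic. Let $\mu_0$ be any probability measure, let $\tau>0$, and let $\mathbf p_1,\mathbf p_2,\dots$ be dense in a ball. For independent weights $w_i$ uniform on $[0,\tau2^{-i}]$, put
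$$\mu_w=\frac{\mu_0+\sum_iw_i\delta_{\mathbf p_i}}{1+\sum_iw_i}.$$
This measure is within $\tau$ of $\mu_0$ in total variation.

We use the classical fact that distinct Gaussian functions of peak height one are linearly independent. Indeed, along a generic line their exponents differ by nonconstant polynomials, so one term of any nontrivial combination dominates at infinity. The rank count below follows the method of Sauer, Yorke and Casdagli [10].

**Theorem 2.** *Fix $\kappa\ge7$ distinct centers that are not contained in a plane. For almost every $w$, if $\mu=\mu_w$ and $\theta_0\in\mathscr B(\eta)$, then $\hat\theta\overset p\to\theta_0$.*

*Proof.* For a rigid motion $g$, put $\Psi_g=\Phi\circ g-\Phi$. By Theorem 1(i), it suffices to show that, almost surely, no $g\ne\mathrm{Id}$ satisfies
$$\int\Psi_g\,\mathrm d\mu_0+\sum_iw_i\Psi_g(\mathbf p_i)=0. \tag{3}$$

Fix $g\neq\mathrm{Id}$. Let $r$ be the dimension of the span of the vectors $\Psi_g(\mathbf p_i)$, and let $A$ be the largest set of centers that $g$ permutes. If $a\in\mathbb R^\kappa$ is orthogonal to this span, then $\sum_k a_k\,\phi_k\circ g=\sum_k a_k\phi_k$ on a ball, and hence everywhere by analyticity. Since $\phi_k\circ g$ is a Gaussian centered at $g^{-1}\mathbf c_k$, linear independence shows that $g$ permutes $\{\mathbf c_k:a_k\ne0\}$. Thus $a$ is supported on $A$, and $r\ge\kappa-|A|$. Also $r\ge1$: otherwise every coordinate vector could serve as $a$, and $g$ would fix all the centers.

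Let $G$ be the manifold of rigid motions that agree with $g$ on $A$. Only finitely many such manifolds arise as $g$ varies, and $r>\dim G$ in every case:

| $A$ | $\dim G$ | lower bound for $r$ |
|---|---|---|
| empty | 6 | 7 |
| one point | 3 | 6 |
| two or more collinear points | 1 | 2 |
| not collinear | 0 | 1 |

The third row holds because non-coplanar centers include at least two points off any line.

Now fix one such $G$ and put $n=\dim G+1$. Choose $n$ indices $i$ and $n$ of the $\kappa$ coordinates, and condition on the other weights. On the open subset of $G$ where the corresponding minor of $(\Psi_g(\mathbf p_i))_i$ is nonzero, (3) expresses the $n$ chosen weights as a smooth function of $g$. Smoothness follows from (1). The image of this function is null in $\mathbb R^n$, so a solution in that subset exists with probability zero. These countably many subsets cover all $g\ne\mathrm{Id}$. ∎

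## 4. Counterexamples without symmetry

One might hope to save the Claim by assuming only that $\mu$ is asymmetric. This section shows that this is not enough. None of it is used in Section 3.

### 4.1. Setup

Here the centers are fixed, and ties between minimizers are broken by a measurable rule that sees only the loss $\mathcal L_{M,N}$. Thus $\hat\theta$ is a function of the source cloud and of $\bar\Phi=M^{-1}\sum_j\Phi(\mathbf y_j)$.

We need Prokhorov's theorem [11, Theorem 2.2]. It states that if i.i.d. square-integrable random vectors have invertible covariance, and some finite sum of them has a density, then their central limit theorem holds in total variation. Combined with Le Cam's two-point argument, it turns a false solution into inconsistency.

**Lemma 3.** *Suppose that $\mu$ has a density and that $\mathcal L(\theta_1)=0$ for some $\theta_1\in\mathscr B(\eta)\setminus\{\theta_0\}$. Let $\mu_1$ be the law of $T_{\theta_1}\mathbf x$. Then $\hat\theta$ is inconsistent for at least one of the problems $(\mu,\theta_0)$ and $(\mu_1,\theta_1)$.*

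*Proof.* The two problems have the same source law and the same mean $m=\mathbb E\bar\Phi$. Repeated coordinates of $\bar\Phi$ carry no information, so we delete them.

The vectors $\partial_1\Phi(\mathbf u)$, $\mathbf u\in\mathbb R^3$, span $\mathbb R^\kappa$. Otherwise a nontrivial combination of the $\phi_k$ would be constant in the first coordinate direction, and hence zero. Therefore $\det[\partial_1\Phi(\mathbf u_1),\dots,\partial_1\Phi(\mathbf u_\kappa)]$ is a nonzero analytic function, and it is nonzero almost everywhere [9]. So $(\mathbf u_1,\dots,\mathbf u_\kappa)\mapsto\sum_j\Phi(\mathbf u_j)$ is a submersion almost everywhere.

It follows that $\Phi(\mathbf y_1)+\dots+\Phi(\mathbf y_\kappa)$ has a density in both problems, and in particular its covariance is invertible. By Prokhorov's theorem, $V=\sqrt M(\bar\Phi-m)$ converges in total variation to Gaussian laws with positive densities $q_0$ and $q_1$, respectively.

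Let $f(v)$ be the probability, over the source cloud, that $\hat\theta$ is closer to $\theta_0$ than to $\theta_1$ when $V=v$. For each $M,N$, this is the same function in both problems. Consistency in both would give
$$\int(1-f)\,q_0+\int f\,q_1\to0.$$
But this sum is at least $\int\min(q_0,q_1)>0$. ∎

### 4.2. No fixed centers work for every asymmetric scene

**Proposition 1.** *For any finite set of centers, any $\Sigma$ and $\eta$, and any tie-breaking rule as above, there are an asymmetric $\mu$ with a bounded, compactly supported density and a $\theta_0\in\mathscr B(\eta)$ for which $\hat\theta$ is inconsistent.*

*Proof.* Let $Q=[-1,1]\times[-2,2]\times[-3,3]$ and $\mathbf H=\operatorname{diag}(-1,-1,1)$. Choose $\kappa+2$ disjoint cubes in $Q\cap(0,\infty)^3$. Some nonzero linear combination $h$ of their indicators solves the $\kappa+1$ homogeneous equations
$$\int h=0,\qquad\int h\,(\Phi\circ\mathbf H-\Phi)=0.$$
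Scale it so that $|h|\le1/2$, and let $\mathbf x$ have density $(1+h)/48$ on $Q$. Since $\mathbf HQ=Q$, we get $\mathbb E\Phi(\mathbf H\mathbf x)=\mathbb E\Phi(\mathbf x)$.

A nontrivial symmetry of this law preserves its support $Q$, so it is a half-turn about a coordinate axis. Such a half-turn carries the positive octant to an octant where $h=0$, and hence cannot preserve the density. The laws of $\mathbf x$ and $\mathbf H\mathbf x$ are therefore asymmetric. Apply Lemma 3 to the parameters $(\mathbf I,\mathbf 0)$ and $(\mathbf H,\mathbf 0)$. ∎

Thus "almost every" cannot be replaced by "every" in Theorem 1(ii), however many centers are used.

### 4.3. Six centers are not enough

We use the following property of the mapping degree [12]. For a proper smooth map between oriented manifolds without boundary of equal dimension, with connected target, the signed number of preimages is the same for all regular values.

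**Proposition 2.** *Let $\mu$ be asymmetric and let $\kappa\le6$. For almost every choice of centers, there is a $\theta_1\in\mathrm{SE}(3)\setminus\{\theta_0\}$ with $\mathcal L(\theta_1)=0$.*

*Proof.* By Fubini's theorem it suffices to treat $\kappa=6$. Put $F(\theta)=\mathbb E\Phi(T_\theta\mathbf x)\in(0,1]^6$.

We first show that the six partial derivatives of $D(\cdot,\mathbf c)$ at $\theta_0$ are linearly independent functions of $\mathbf c$. If not, some nontrivial one-parameter group $g_s$ of rigid motions, with velocity field $\xi$, satisfies
$$\int\xi(\mathbf u)^\top\nabla\phi(\mathbf u-\mathbf c)\,\mu(\mathrm d\mathbf u)=0\quad\text{for all }\mathbf c.$$
This says that the tempered distribution $\operatorname{div}(\xi\mu)$ has zero convolution with $\phi$. The Fourier transform of $\phi$ has no zeros, so $\operatorname{div}(\xi\mu)=0$. For every smooth compactly supported $f$, we obtain
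$$\frac{\mathrm d}{\mathrm ds}\int f\circ g_s\,\mathrm d\mu=\int\xi^\top\nabla(f\circ g_s)\,\mathrm d\mu=0.$$
Thus every $g_s$ preserves $\mu$, contrary to asymmetry.

Consequently $\det\mathrm dF(\theta_0)$, which is analytic in the centers by (1), is not identically zero. It is therefore nonzero for almost every choice of centers. Fix such a choice.

By dominated convergence, $F(\theta)\to0$ as $\|\mathbf t\|\to\infty$. Hence $F:\mathrm{SE}(3)\to\mathbb R^6\setminus\{0\}$ is proper. It is not onto, so its degree is zero. If $\theta_0$ were the only preimage of $F(\theta_0)$, that value would be regular and the degree would be $\pm1$. So there is a second preimage. ∎

When $\mu$ has a density and $\eta$ is large enough to make $\theta_1$ feasible, Lemma 3 gives inconsistency for $\mu$ or for a rigidly moved copy of it. The proposition makes no assertion about smaller feasible sets.

## 5. Conclusions

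Non-coplanar centers do not guarantee consistency of the estimator of [1], even for scenes without symmetry. Seven generic centers do guarantee it, up to symmetry, for every distribution and every feasible true transformation. The proof needs only a Fourier bound, a dimension count and Markov's inequality.

Like the Claim, these results concern global minimizers of the loss. They do not address the convergence of a local optimizer, or consistency when all centers are chosen from the data.
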